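# Paying the Base Fee Forward in EIP-1559: Demand Elasticity and Resilience to Non-Myopic Miners

Claude

*Autonomous unpublished manuscript*

## Abstract

Under EIP-1559, a minority miner can profit by underfilling a block and collecting the resulting base fee discount in her later blocks. We ask how large a miner can be kept honest if base fees are paid to later proposers instead of being burned. The answer is governed by the price elasticity of demand, $\eta$. Our model has a steady demand curve. The miner may withhold transactions, add fake ones, and charge one price per block, marked up at most to the steady-state price.

We leave the update rule unchanged and add a pool that collects the entire base fee and pays each proposer $1/8$ of its balance. Suppose that demand has constant elasticity $\eta\le 5.88$ and that tips are a fraction $\tau$ of the price. When future proposers are unknown, the pool deters every deviation by a miner with share at most $(1-\tau)\eta$. If $(1-\tau)\eta\ge1$, it deters every miner, however far ahead proposers are known. Conversely, every smooth and stable mechanism that steers block sizes to their target can be manipulated by a miner with share above $\eta$, whatever it pays out.

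## 1 Introduction

Ethereum prices block space with a *base fee* that rises after large blocks, falls after small ones, and is burned. Roughgarden [14] showed that this mechanism, EIP-1559, gives the right incentives to *myopic* miners, who care only about the current block.

Azouvi, Goren, Heimbach and Hicks [2] showed that the guarantee fails for a minority miner who also values her future blocks. She can propose an empty block and then sell space at almost the old price while paying a reduced base fee. Among the remedies they examine is a suggestion of Buterin [5]: place half of the base fee in a pool, and pay each proposer $1/8192$ of the balance. They judge it ineffective and recommend averaging past block sizes instead. Their evidence for averaging is a simulation of one attack.

This leaves a natural question. *Is the pool the wrong idea, or does it have the wrong constants? How large a miner can any such payout scheme tolerate?*

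We show that the constants should be $1$ and $1/8$. With these values, each proposer's payout equals the current base fee times the target size, so a miner who lowers the base fee loses in payouts what she gains in tips. We call this the *matched pool*. In a steady-state model in which the miner charges one price per block, we prove the following.

- **Resilience.** Under two conditions on the demand curve, the matched pool deters all deviations up to an explicit share that depends on the miner's lookahead. The threshold is exact for zero tips and constant elasticity below one (Theorem 1).
- **Uniqueness.** For unit-elastic demand, small tips and long lookahead, every other linear schedule for paying EIP-1559's base fees forward without minting is manipulable (Theorem 2).
- **Optimality.** No smooth, stable mechanism that steers block sizes to the target tolerates a share above the elasticity (Theorem 3). Under arbitrarily small demand shocks, the bound also holds without smoothness for mechanisms that price accurately and base payouts on earlier blocks (Theorem 4).

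For example, take constant elasticity $1/2$, the tip level of [2], and no lookahead. Burning then tolerates at most a 1.9% miner, with or without averaging, and Buterin's pool tolerates at most 3.8%. The matched pool tolerates 48%, against an upper bound of 50%.

## 2 Base Fees and Fee Pools

**Base fees.** We measure block sizes in units of the target, so the block in slot $t$ has size $s_t\in[0,2]$. EIP-1559 updates the base fee by
$$b_{t+1}=b_t\,m(s_t),\qquad m(s)=1+\phi(s-1), \tag{1}$$
where $\phi\in(0,1)$. Ethereum uses $\phi=1/8$.

**Payouts.** A mechanism may give the proposer of slot $t$ a payout $\rho_t$. A *schedule* consists of weights $c_j\ge0$ with total $\theta=\sum_{j\ge1}c_j\le1$, and it pays
$$\rho_t=\sum_{j\ge1}c_j\,b_{t-j}s_{t-j}.$$
Burning has $\theta=0$, and Buterin's pool has $\theta=1/2$. Under a schedule, the proposer's payout does not depend on her current block. Myopic incentives are therefore the same as under burning [14].

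## 3 Model and Assumptions

We use the steady-state setting of [2], but let the miner choose from a full set of strategies.

**Users.** In each slot, a quantity $D(v)\in[0,2]$ of transactions is willing to pay the total unit price $v>0$. The function $D$ is non-increasing and is truncated at the block limit. Users offer a customary tip $\varepsilon\ge0$. An honest proposer includes $S(b)=D(b+\varepsilon)$ transactions and earns $\varepsilon S(b)$ plus her payout.

**Steady state.** The price $v^*=b^*+\varepsilon$, with $b^*>0$, satisfies $D(v^*)=1$. Before slot $0$, all blocks have size $1$ and base fee $b^*$. Whenever we refer to the elasticity, we assume that $D$ is continuously differentiable near $v^*$ with $a=-D'(v^*)>0$. The *elasticity* and the *tip share* are
$$\eta=av^*,\qquad \tau=\varepsilon/v^*.$$

**Miners.** Miner $X$ proposes each slot independently with probability $p\in(0,1]$. We write $I_t=1$ if slot $t$ is hers and $I_t=0$ otherwise. She has *lookahead* $L\ge0$ if in slot $t$ she knows $I_0,\dots,I_{t+L}$. All other miners are honest.

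**Collaboration.** In her slots, $X$ chooses a price $v$, a quantity $y$ of real transactions, and a block size $s$, subject to
$$b+\varepsilon\le v\le\max\{b+\varepsilon,v^*\},\qquad 0\le y\le D(v),\qquad y\le s\le2. \tag{2}$$
The remaining $s-y$ transactions are fake. She earns $vy-bs$ plus her payout. Her strategy may be randomized and may depend on everything she knows.

The cap on $v$ expresses the principle of [2] that users accept a markup only if they pay no more than in the honest steady state. The analysis in [2] reserves a fixed saving for users. We let the saving be arbitrarily small and pass to the limit.

**Resilience.** Let $G_n$ be $X$'s expected income in the first $n$ slots, minus her expected income from honest mining. A mechanism is *resilient* if $G_n\le0$ for every strategy and every $n$. By partial summation, honesty is then also optimal for every discount factor. A mechanism is *manipulable* if some strategy has $\liminf_n G_n>0$.

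## 4 The Matched Pool

The matched pool keeps the update rule (1). It collects all base fees and pays each proposer a fraction $\phi$ of its balance $\Pi_t$. Compare the two recursions
$$\Pi_{t+1}=(1-\phi)\Pi_t+b_ts_t,\qquad b_{t+1}=(1-\phi)b_t+\phi\, b_ts_t .$$
The difference $\phi\Pi_t-b_t$ shrinks by the factor $1-\phi$ in every slot, and it is zero in the steady state. Hence, along every sequence of blocks,
$$\rho_t=\phi\Pi_t=b_t. \tag{3}$$
The corresponding schedule is $c_j=\phi(1-\phi)^{j-1}$. It uses no knowledge of demand or of the miners' shares.

### 4.1 Resilience to Deviations

**Honest strategy.** In the steady state, $X$ earns $\varepsilon+b^*=v^*$ per block.

**Deviation from honest strategy.** Suppose that $X$ lowers the base fee to $b$ and then sells a target-size block at price $v^*$. By (3), she earns $(v^*-b)+b=v^*$, so the attack of [2] gains nothing. However, she could also lower the fee and then sell oversized blocks, or add fake transactions to raise her later payouts. To control all such strategies, we use two conditions on demand, where $\mu\in(0,1]$:

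- **(A)** $|D(v)-1|\le|v^*/v-1|/\phi$ for all $v>0$.
- **(B)** $b\,(1-S(b))\ge\mu\,(b-b^*)$ for all $b>b^*$.

Condition (A) ensures that honest blocks never carry the base fee across $b^*$. Condition (B) ensures that they bring an inflated fee back down.

**Theorem 1.** *Under (A) and (B), the matched pool is resilient to a miner with share $p$ and lookahead $L$ if*
$$(1-p)(1-\phi\mu)^L\ge1-\mu. \tag{4}$$
*In particular, this holds when $L=0$ and $p\le\mu$, and for all $p$ and $L$ when $\mu=1$. If moreover $\varepsilon=0$ and $\mu=\eta<1$, then the matched pool is manipulable whenever (4) fails.*

*Proof.* See Appendix A.1. ∎

If every miner satisfies (4), honest mining is thus a Nash equilibrium.

Appendix A.1 also checks the conditions for constant-elasticity demand, $D(v)=\min\{2,(v^*/v)^\eta\}$. This curve satisfies (B) with $\mu=\min\{1,(1-\tau)\eta\}$. It satisfies (A) whenever $\eta\le\ln2/\ln(1+\phi)$, which covers $\eta\le5.88$ on Ethereum.

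### 4.2 Other Schedules

A miner who knows her upcoming slots cares about when a shortfall in the pool is passed on. If it is passed on too late, other proposers bear it. This determines the entire schedule.

**Theorem 2.** *Consider the update rule (1) with $\phi\le1/2$, tips $\varepsilon\le b^*/2$, and the demand $S(b)=\min\{2,b^*/b\}$. The matched pool is resilient for all $p$ and $L$. Every other schedule is manipulable for every $p\in(0,1)$, once $L$ is large enough and $\varepsilon/b^*$ is small enough.*

*Proof.* See Appendix A.2. ∎

## 5 Limits on Other Mitigations

We now allow both the update rule and the payouts to change. Throughout, mechanisms observe block sizes, but not bids or proposer identities.

### 5.1 Smooth Mechanisms

A mechanism has a finite-dimensional state $z$. It posts the base fee $B(z)$. After a block of size $s$, it pays $\rho(z,s)$ and moves to the state $F(z,s)$. Payouts may be negative or newly minted. The steady state $z^*$ satisfies $B(z^*)=b^*$ and $F(z^*,1)=z^*$. We call the mechanism *regular* if it has three properties.

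1. **Smooth.** The maps $B$, $F$ and $\rho$ are continuously differentiable near the steady state.
2. **Steers to the target.** There is a differentiable curve $z(b)$ through $z^*$, for $b$ near $b^*$, with $B(z(b))=b$ and $F(z(b),1)=z(b)$. Nearby demand curves thus also have steady states at the target size.
3. **Stable.** The Jacobian at $z^*$ of the honest map $H(z)=F(z,S(B(z)))$ has spectral radius below $1$.

For the averaging rule of [2] with weight $q$, this Jacobian has determinant $q$ and trace $1+q-\phi(1-q)(1-\tau)\eta$. The rule is therefore regular when $\phi(1-q)(1-\tau)\eta<2(1+q)$. EIP-1559 is the case $q=0$. Adding either of the pools above preserves regularity.

**Two deviations.** Let $k$ be the total value to $X$ of one more real transaction in her current block, counting all effects on her later honest income. A fake transaction has the same effects but brings in $v^*$ less, so padding is profitable if $k>v^*$. We show that withholding, followed by markups, is profitable if $k<p/a$. The designer can influence $k$, but cannot place it in $[p/a,\,v^*]$ when this interval is empty.

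**Theorem 3.** *Every regular mechanism is manipulable, without lookahead, if $p>\eta$. If its payouts follow a schedule with total $\theta$, it is also manipulable whenever $(1-\theta)\,p>(1-p)\,\eta\tau$.*

*Proof.* See Appendix A.3. ∎

For zero tips, no lookahead and constant elasticity $\eta\le5.88$, the largest share that a regular mechanism can tolerate is therefore exactly $\min\{\eta,1\}$. The matched pool with $\phi=1/8$ attains it. With positive tips, the pool is within a factor $1-\tau$ of this bound. Table 1 gives examples.

| $\eta$ | Burning, at most | Buterin's pool, at most | Matched pool, at least | Any regular mechanism, at most |
|---|---|---|---|---|
| 0.1 | 0.4% | 0.8% | 9.6% | 10% |
| 0.5 | 1.9% | 3.8% | 48.0% | 50% |
| 1 | 3.8% | 7.2% | 96.1% | 100% |
| 2 | 7.2% | 13.4% | 100% | 100% |

*Table 1. Tolerated share for constant elasticity, $\phi=1/8$, $\varepsilon/b^*=1/25$ and $L=0$. The burning column applies with or without averaging.*

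### 5.2 Non-Smooth Mechanisms

Without noise, a non-smooth mechanism could detect any deviation from the steady state and punish all miners. A little noise takes away this ability.

In this subsection only, demand in slot $t$ is $D(v)+\xi_t$, truncated to $[0,2]$. The shocks $\xi_t$ are i.i.d., and the proposer observes the current one. The *clearing price* $\hat v$ solves $D(\hat v)+\mathbb E\xi=1$ and replaces $v^*$ in (2).

The base fee $b_t>0$ and the payout $\rho_t$ may be arbitrary integrable functions of $s_0,\dots,s_{t-1}$. We call a mechanism *$\zeta$-accurate* for a shock distribution if honest mining gives
$$\limsup_n\frac1n\sum_{t<n}\mathbb E\,|b_t+\varepsilon-\hat v|\le\zeta .$$

**Theorem 4.** *Let $p>\eta$. There are two shock distributions, supported in an arbitrarily small interval around zero, and constants $\zeta,\kappa>0$ with the following property. If a mechanism is $\zeta$-accurate for both distributions, then under one of them $X$ has a strategy without lookahead such that $\limsup_n G_n/n\ge\kappa$.*

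*Proof.* See Appendix A.4. ∎

In the proof, $X$ makes either distribution look exactly like the other. Any payout that discourages one disguise subsidizes the other by the same amount.

## 6 Discussion

**Lookahead.** When demand is inelastic, lookahead is costly. For $\varepsilon=0$, constant elasticity $1/2$ and $\phi=1/8$, the exact threshold is 50% at $L=0$ and about 35% at $L=4$. From $L=11$ on, every miner has a profitable deviation, although possibly only after a rare draw of consecutive slots. Ethereum's lookahead is longer than this [2]. For any fixed $L$, the threshold in (4) tends to $\mu$ as $\phi\to0$.

**Inelastic demand.** Anchuri and Mamageishvili [1] estimate an elasticity of $0.006$ on Ethereum. Their estimate holds the number of transactions fixed, so it is not the same quantity as $\eta$. If $\eta$ is similarly small, however, no regular mechanism is resilient to today's large stakers. The matched pool would then reward inflating the base fee, which harms users. Our results support the pool only where (4) holds.

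**Scope.** Theorem 1 assumes steady demand and one price per block. It does not cover price discrimination, refunds below the posted price, transactions that wait in a backlog, or the user-initiated bribes of [2]. We prove no counterpart of it under the shocks of Section 5.2.

## 7 Related Work

**Manipulability of the base fee.** Roughgarden [14] discusses long-run manipulation by a cartel of miners. Azouvi et al. [2] and Hougaard and Pourpouneh [11] exhibit profitable deviations for minority miners. The averaging rule of [2] was proposed as EIP-7378 [9]. These works study particular attacks, whereas Theorem 1 excludes all strategies in our model. Berger, Felten and Fritsch [4] study a different adversarial question: the least total fee at which a given amount of gas can be bought.

**Paying fees forward.** The idea of a pool is not ours. Besides Buterin's proposal [5], Roughgarden [14] analyzes equal sharing among the next $\ell$ proposers under myopic incentives. Basu et al. [3] average fee revenue across blocks, and Rootstock [13] pays miners a fixed fraction of a fee pool. Buterin [6] also interprets EIP-1559 as a market maker for gas. What we add is the matching of the payout rate to $\phi$, together with its resilience, uniqueness and optimality.

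**Market power.** The cancellation that follows from (3) is related to Hahn's observation [10] that a dominant firm does not distort a permit market when it is endowed with the permits it will use. At $p=1$, the condition $\eta\ge1$ is the classical condition under which a monopolist with no costs gains nothing from a small price increase. Ganesh, Thomas and Weinberg [8] show that a miner who can demand arbitrary side payments profits even within a single block. The cap in (2) excludes such demands.

**Fee dynamics.** Leonardos et al. [12] show that long-run average block sizes stay near the target even when the base fee is chaotic. Identity (7) below is a local statement in the same spirit. It is an instance of the internal model principle of control theory [7].

## 8 Conclusion and Future Work

In the steady-state model with one price per block, the elasticity of demand bounds the mining share that a regular fee mechanism can tolerate. For constant elasticity up to $5.88$ and no lookahead, EIP-1559 comes within a factor $1-\tau$ of this bound once its base fees pass through a pool that pays out at rate $\phi$.

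Two questions remain open. Which payouts are optimal for inelastic demand when $\phi$ and a long lookahead are both fixed? And can a mechanism that observes bids, and not only block sizes, exceed the elasticity bound?

## A Omitted Proofs

### A.1 Proof of Theorem 1

Let $\lambda=1-\phi\mu$, and write $x^+=\max\{x,0\}$.

**Honest blocks.** By (A), $v\,m(D(v))\le v^*$ for $v\le v^*$, and the reverse inequality holds for $v\ge v^*$. After an honest block, the new base fee is $b'=(b+\varepsilon)m-\varepsilon m$, where $m=m(S(b))$. Together with (B), this gives
$$b\le b'\le b^*\quad\text{if } b\le b^*,\qquad\quad 0\le b'-b^*\le\lambda(b-b^*)\quad\text{if } b\ge b^*. \tag{5}$$

**A potential.** Set $W(b)=0$ for $b\ge b^*$, and
$$W(b)=\frac1\phi\int_b^{b^*}\Big(\frac{(1-\phi)v^*}{x}-1\Big)^+dx\qquad\text{for }0<b<b^*.$$
For $K\in[0,1/\phi]$, let $\Psi_K(b)=W(b)+K(b-b^*)^+$. This function is non-negative, continuous and piecewise differentiable, with
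$$-\frac1\phi\Big(\frac{(1-\phi)v^*}{x}-1\Big)^+\le\Psi_K'(x)\le\frac1\phi .$$

Consider one slot, with base fee $b$, next base fee $b'$ and indicator $I$. By (3), $X$'s income in excess of her steady-state income is $g=I\,(vy-bs+b-v^*)$. We claim that, whatever she does,
$$g+\Psi_K(b')\le W(b)+(I+\lambda K)(b-b^*)^+. \tag{6}$$

If $I=0$, the claim follows from (5), because $W$ is non-increasing.

Let $I=1$. The derivative of the left side in $s$ is $-b+\phi b\,\Psi_K'(b')\le0$, so we may assume $s=y$. Put $\bar v=\max\{b+\varepsilon,v^*\}$.

*Case 1: $y\le D(\bar v)$.* We may raise the price to $\bar v$. The derivative of the left side in $y=s$ is then at least
$$\bar v-b-\Big(\frac{(1-\phi)v^*}{m(y)}-b\Big)^+\ \ge\ \bar v-b-(v^*-b)^+\ \ge\ 0,$$
since $m(y)\ge1-\phi$. It therefore suffices to check $y=D(\bar v)$.

- If $b\ge b^*$, this is the honest block. Then $g=\varepsilon S(b)+b-v^*\le b-b^*$, and (5) gives (6).
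- If $b<b^*$, this is a target-size block at price $v^*$. Then $g=0$ and $b'=b$, so (6) holds.

*Case 2: $y>D(\bar v)$.* Then $v<\bar v$, which forces $b<b^*$, $v<v^*$ and $y>1$. Write $m=m(y)$. Since $y\le D(v)$, condition (A) gives $vm\le v^*$, and (5) gives $b'=bm\le b^*$. We use the identities $y-1=(m-1)/\phi$ and $y-m=(1-\phi)(m-1)/\phi$, and the inequality $1-1/m\le\ln m$:
$$
\begin{aligned}
g&\le v^*\Big(\frac ym-1\Big)-b(y-1)
=\frac{(1-\phi)v^*(1-1/m)-(b'-b)}{\phi}\\
&\le\frac1\phi\int_b^{b'}\Big(\frac{(1-\phi)v^*}{x}-1\Big)dx
\ \le\ W(b)-W(b').
\end{aligned}
$$
This proves (6).

**Summing over slots.** For $t\ge-1$, let $\mathcal F_t$ be generated by $X$'s private randomness and the $I_j$ with $j\le t+L$. Define
$$K_t=\sum_{j\ge1}\lambda^{j-1}\,\mathbb E[I_{t+j}\mid\mathcal F_t].$$
The first $L$ conditional expectations are at most $1$, and the others equal $p$. By (4),
$$K_t\le\frac{1-(1-p)\lambda^L}{\phi\mu}\le\frac1\phi .$$
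Moreover, $\mathbb E[I_t+\lambda K_t\mid\mathcal F_{t-1}]=K_{t-1}$, and $b_t$ is $\mathcal F_{t-1}$-measurable. Applying (6) with $K=K_t$ and taking expectations yields
$$\mathbb E g_t+\mathbb E\Psi_{K_t}(b_{t+1})\le\mathbb E\Psi_{K_{t-1}}(b_t).$$
The potential vanishes at $b_0=b^*$ and is never negative. Hence $G_n=\sum_{t<n}\mathbb E g_t\le0$.

**Necessity.** Let $\varepsilon=0$ and $\mu=\eta<1$. If $I_0=\dots=I_L=1$, let $X$ add $\delta$ fake transactions in slot $0$, at cost $b^*\delta$. In all other respects she is honest.

The honest update has derivative $\lambda$ at $b^*$. For each $t\ge1$, the ratio $(b_t-b^*)/\delta$ therefore tends to $\phi b^*\lambda^{t-1}$ as $\delta\to0$. By (5), it lies between $0$ and this limit. By (3) and dominated convergence, her total conditional gain is
$$\delta\, b^*\Big(\frac{1-(1-p)\lambda^L}{\mu}-1\Big)+o(\delta).$$
If (4) fails, this is positive for small $\delta$. ∎

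**Constant elasticity.** Let $D=\min\{2,r^\eta\}$ with $r=v^*/v$. If $\eta\le1$, condition (A) follows from $|r^\eta-1|\le|r-1|$. Now let $1<\eta\le\ln2/\ln(1+\phi)$, which implies $\eta\le1/\phi$. Condition (A) holds in each of three ranges:

- For $r\le1$, we have $1-r^\eta\le\eta(1-r)$.
- On $[1,1+\phi]$, the convex function $r^\eta$ lies below the line through $(1,1)$ and $(1+\phi,2)$.
- For $r\ge1+\phi$, we have $D-1\le1\le(r-1)/\phi$.

For (B), let $b>b^*$ and $\mu=\min\{1,(1-\tau)\eta\}$. The weighted AM–GM inequality gives $(b+\varepsilon)/v^*\ge(b/b^*)^{1-\tau}$, so $S(b)\le(b^*/b)^\mu$. Applying it again gives $bS(b)\le(1-\mu)b+\mu b^*$, which is (B).

### A.2 Proof of Theorem 2

We set $D=2$ at prices up to $\varepsilon$. Condition (B) holds with $\mu=1$. For $b\ge b^*/2$, condition (A) follows from $\phi(b+\varepsilon)\le b$. At lower prices, its left side stays constant while its right side grows. Theorem 1 now gives the first claim.

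The matched weights sum to $1$. Any other schedule therefore has an index $j$ with
$$\Delta=\phi(1-\phi)^{j-1}-c_j>0 .$$
Let $L\ge j$. With positive probability, $X$ sees in slot $0$ that her slots among $0,\dots,L$ are exactly $0$ and $j$. In that event, she proposes an empty block in slot $0$ and a target-size block at price $v^*$ in slot $j$. Otherwise, and in all other slots, she is honest.

The base fee stays in $[(1-\phi)b^*,b^*]\subseteq[b^*/2,b^*]$. In this range, every honest block collects exactly $b^*$ in base fees and multiplies $b^*-b$ by $1-\phi$. The discount in slot $j$ is thus $d=\phi(1-\phi)^{j-1}b^*$. Base fee revenue falls short by $b^*$ in slot $0$, by $d\le b^*$ in slot $j$, and by nothing elsewhere.

Miner $X$ loses $\varepsilon$ in slot $0$ and gains $d-c_jb^*=\Delta b^*$ in slot $j$. After slot $L$, her tips are at least $\varepsilon$ per block, and her lost payouts total at most $2b^*\sum_{i>L-j}c_i$. For every $n>L$, her conditional gain is therefore at least
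$$b^*\Big(\Delta-\frac{\varepsilon}{b^*}-2\sum_{i>L-j}c_i\Big).$$
This is positive for large $L$ and small $\varepsilon/b^*$. ∎

### A.3 Proof of Theorem 3

**Total response of the base fee.** Let $F_z$, $F_s$ and $B'$ be the derivatives at the steady state. The Jacobian of $H$ is $J=F_z-aF_sB'$. Under honest mining, the first-order effect of a block's size on the base fee $t\ge1$ slots later is $\gamma_t=B'J^{t-1}F_s$. By stability, $\sum_t|\gamma_t|<\infty$.

Differentiating along the curve $z(b)$ gives $F_zz'=z'$ and $B'z'=1$. So $F_z$ has eigenvalue $1$, and there is a row vector $\ell\ne0$ with $\ell F_z=\ell$. Then
$$\ell(\mathrm{Id}-J)=a(\ell F_s)B'.$$
Since $\mathrm{Id}-J$ is invertible, $\ell F_s\ne0$. Multiplying on the right by $(\mathrm{Id}-J)^{-1}F_s$ gives
$$\sum_{t\ge1}\gamma_t=\frac1a. \tag{7}$$

**Accounting for a deviation.** Let $u(z)=\varepsilon S(B(z))+\rho(z,S(B(z)))$ be an honest proposer's income. Define
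$$\Phi(z)=\sum_{t\ge0}\big(u(H^t(z))-u(z^*)\big),\qquad Q(z,s)=\varepsilon s+\rho(z,s)+p\,\Phi(F(z,s)).$$
In a suitable norm, $H$ is a contraction near $z^*$. The series and its termwise derivative therefore converge uniformly there, so $\Phi$ and $Q$ are continuously differentiable near the steady state. Let $k=\partial_sQ(z^*,1)$.

Consider a strategy without lookahead that makes small deviations in slots $0,\dots,N$ and is honest afterwards. We use three facts:

- $vy-bs=\varepsilon s+(v-b-\varepsilon)y-(b+\varepsilon)(s-y)$.
- $I_t$ is independent of $z_t$, so $\mathbb E[I_t(u(z_t)-u(z^*))]=p\,\mathbb E[\Phi(z_t)-\Phi(H(z_t))]$.
- $z_{t+1}=H(z_t)$ whenever $I_t=0$.

Since $\Phi(z_0)=0$ and $\mathbb E\Phi(z_n)\to0$, telescoping gives
$$\lim_nG_n=\sum_{t=0}^N\mathbb E\Big[I_t\Big(Q(z_t,s_t)-Q(z_t,S(b_t))+(v_t-b_t-\varepsilon)y_t-(b_t+\varepsilon)(s_t-y_t)\Big)\Big]. \tag{8}$$
Both strategies below deviate only if $I_0=1$, and we condition on this event.

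**Padding.** Miner $X$ adds $\delta$ fake transactions in slot $0$. By (8), she gains $(k-v^*)\delta+o(\delta)$. The mechanism is thus manipulable if $k>v^*$.

**Withholding.** Miner $X$ proposes a block of size $1-\delta$ in slot $0$. In each of her slots $t\in\{1,\dots,N\}$ with $b_t<b^*$, she sells a target-size block at price $v^*$. Otherwise she is honest. Define, independently of $N$,
$$w_0=1,\qquad d_t=\sum_{j<t}\gamma_{t-j}w_j,\qquad w_t=I_t\,a\,d_t^+\quad(t\ge1).$$
Fix $N$ and one of the finitely many sequences $I_1,\dots,I_N$. By induction on $t\le N$,
$$b^*-b_t=\delta d_t+o(\delta),\qquad S(b_t)-s_t=\delta w_t+o(\delta).$$
Her markup income in slot $t\ge1$ is then $\delta w_t/a+o(\delta)$. With $M_N=\sum_{t=1}^N\mathbb Ew_t$, equation (8) gives the gain
$$\delta\Big(\frac{M_N}a-k(1+M_N)\Big)+o(\delta). \tag{9}$$

Suppose that $k<p/a$, and let $M=\lim_NM_N$. If $M=\infty$, the coefficient in (9) is positive for large $N$, because $k<1/a$. If $M<\infty$, absolute convergence and (7) give $\sum_{t\ge1}\mathbb Ed_t=(1+M)/a$. Since $I_t$ is independent of $d_t$,
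$$M=pa\sum_{t\ge1}\mathbb Ed_t^+\ge p(1+M).$$
The coefficient in (9) then has a limit of at least $(1+M)(p/a-k)>0$. In both cases, choosing $N$ large and then $\delta$ small gives a profitable deviation.

If $p>\eta$, then $p/a>v^*$, so $k>v^*$ or $k<p/a$. This proves the first claim.

**Schedules.** Increase the size of block $0$ by $\delta$, and let all later blocks be honest. By (7), to first order, later base fees change by $\delta/a$ in total and later block sizes by $-\delta$. Total base fee revenue changes by $b^*\delta+\delta/a-b^*\delta=\delta/a$, and a fraction $\theta$ of this is paid out. Hence
$$k=\varepsilon+p\Big(\frac\theta a-\varepsilon\Big).$$
Since $a\varepsilon=\eta\tau$, the inequality $k<p/a$ is equivalent to $(1-\theta)p>(1-p)\eta\tau$. ∎

### A.4 Proof of Theorem 4

**The two distributions.** Choose an integer $N\ge2$ such that $\beta=N/(N+1)$ satisfies $p\beta>\eta$. For a small $\sigma>0$, let $\xi=\sigma\big(U-\frac{N+1}2\big)$.

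In the *low* distribution, $U$ is uniform on $[0,N+1)$. In the *high* distribution, we draw $U$ in the same way and then, if $U<N$, add $1$ with probability $p$. The high density is $1/(N+1)$ times $1-p$, $1$ and $1+p$ on $[0,1)$, $[1,N)$ and $[N,N+1)$, respectively.

The mean shocks are $0$ and $h=p\beta\sigma$. The clearing prices are $v^*$ and $v_H$, where $D(v_H)=1-h$. As $\sigma\to0$, we have $(v_H-v^*)/h\to1/a$.

**Imitating high demand.** Under the low distribution, $X$ charges $b+\varepsilon$ and serves all real demand. Whenever $U<N$, she pads her block to the honest size for $U+1$.

**Imitating low demand.** Under the high distribution, $X$ shrinks her block to the honest size for $U-1$. She always does so if $U\in[1,N)$, and does so with probability $1/(1+p)$ if $U\ge N$. She thus shrinks a block with probability $\beta$. Averaged over proposers, this moves density $p/(N+1)$ down by one from every point of $[1,N+1)$, which restores the uniform distribution.

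Because $h<\sigma$, there is $r>0$ such that $|b-b^*|\le r$ implies $b+\varepsilon\le v_H$ and $S(b)-\sigma\le D(v_H)$. At these base fees she can fill a shrunken block at price $v_H$, and she charges that price. Otherwise she charges $b+\varepsilon$.

**The payouts cancel.** By induction over slots, each deviation produces block sizes with exactly the law that honest mining produces under the other distribution. The payout $\rho_t$ depends only on earlier sizes and is independent of $I_t$. The payout terms therefore cancel in the sum of the two gains.

**The remaining income.** For each of the four combinations of distribution and strategy, let $f(b)$ be the expected value of $vy-bs$ in one of $X$'s blocks at base fee $b$. Let $b^\circ$ be the clearing base fee of the distribution that appears on chain. For small $\sigma$, no truncation occurs near $b^\circ$. The values $f(b^\circ)$ are:

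- $\varepsilon$, for honest mining under either distribution;
- $\varepsilon(1-h)-(v_H-\varepsilon)\beta\sigma$, when imitating high demand;
- at least $\varepsilon(1+h-\beta\sigma)+\beta\big(1-(N+1)\sigma\big)(v_H-v^*)$, when imitating low demand.

The two deviations together exceed the two honest values by at least
$$\Gamma=\beta\sigma\Big(\big(1-(N+1)\sigma\big)\,p\beta\,\frac{v_H-v^*}{h}-v_H\Big).$$
The outer bracket tends to $(p\beta-\eta)/a>0$ as $\sigma\to0$. Fix $\sigma$ small enough that $\Gamma>0$.

Each $f$ is Lipschitz near $b^\circ$ and grows at most linearly in absolute value. Hence $|f(b)-f(b^\circ)|\le C|b-b^\circ|$ for all $b>0$, with a constant $C>0$ that does not depend on the mechanism. By $\zeta$-accuracy, the two gains sum to at least $pn(\Gamma-4C\zeta)-o(n)$. The theorem follows with $\zeta=\Gamma/(8C)$ and $\kappa=p\Gamma/4$. ∎
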